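\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\title{Joint Inference without Randomness:\\ one trajectory determines the network and the interaction kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for jointly learning the network and the interaction kernel of a multi-agent system draw their information from random initial conditions or from a stochastic force. We ask whether nonlinearity alone can supply this information. In dimension $d\ge2$ we show that it can, for every directed weighted network in which each agent is influenced by someone and for every nonzero analytic radial kernel of sublinear growth. On any finite-dimensional space of such kernels, a coercivity condition holds along an arbitrarily short piece of almost every deterministic trajectory. With $N$ agents and $p$ basis functions, $N+p-1$ snapshots of positions and velocities from that one trajectory determine the system. The proof deforms the Euclidean plane into the Minkowski plane, where an agent can be dragged past the others while they stand still. In dimension one, singularities in complex time show that one trajectory identifies every strongly connected Kuramoto network together with its coupling function. We also show that time does not replace independent trajectories as far as conditioning is concerned.
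\end{abstract}

\section{Introduction}

A flock or a network of oscillators is often seen only once. It starts from a state that the observer did not choose, and it evolves with little noise. One would like to read from this single record both who influences whom and the law of the influence.

Lang, Wang, Lu and Maggioni \cite{LWLM} formulated this joint inference problem and developed it for ensembles of $M$ independent trajectories, each observed $L$ times. Their coercivity conditions are averages over the ensemble, and they verify them for $L=1$ and Gaussian initial data. In their experiments, longer trajectories help almost as if the sample size were $ML$, which they attribute to nonlinearity and stochastic forcing together \cite[Section 4.3]{LWLM}. We separate these two causes by setting $M=1$ and removing the force.

\subsection{Problem setup}

We consider $N\ge2$ agents in $\R^d$ governed by
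\begin{equation}\label{eq:sys}
\dot X^i_t=\sum_{j\ne i}\ba_{ij}\Phi(r_{ij}(t)),\qquad r_{ij}(t):=X^j_t-X^i_t,\qquad i\in[N],
\end{equation}
with weights $\ba_{ij}\ge0$ and $\ba_{ii}=0$. Agent $i$ \emph{listens to} $j$ if $\ba_{ij}>0$. As in \cite{LWLM}, $\cM$ is the set of weight matrices whose rows have unit Euclidean norm, and $\Phi$ lies in a hypothesis space $\cH$ of dimension $p$. We use two classes of kernels.
\begin{itemize}
\item $\cK$ consists of the radial kernels $\Phi(x)=g(|x|^2)\,x$ whose \emph{profile} $g$ is real-analytic on $(0,\infty)$ and tends to $0$ at infinity. The last condition says that $|\Phi(x)|=o(|x|)$. Any singularity at the origin is allowed, and trajectories are considered before the first collision.
\item $\cT$ consists, for $d=1$, of the real trigonometric polynomials of mean zero.
\end{itemize}

\paragraph{Problem statement.} Given one solution of \eqref{eq:sys} on an interval $[0,T]$, decide whether it determines $(\ba,\Phi)\in\cM\times\cH$, and how many observations of it are needed.

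For linear kernels the answer can be negative. If $\Phi(x)=x$ and the graph is complete with equal weights, then $r_{ij}(t)=e^{-\lambda t}r_{ij}(0)$ for a constant $\lambda$. A whole trajectory is then worth one snapshot, and about $N/d$ trajectories are needed however large $L$ is.

\subsection{Main results: coercivity, sample size, and conditioning}

The obstacle to identifiability is a linear relation among the forces that could act on an agent. The coefficients of such a relation may depend on the initial condition, so they are conserved quantities of the flow. Conserved quantities do occur, especially on networks with symmetries or equal weights. We therefore make no genericity assumption on the network or the kernel. Only a null set of initial conditions is discarded.

\paragraph{Contributions.}
\begin{enumerate}
\item For $d\ge2$, every $\ba\in\cM$, every finite-dimensional $\cH\subset\cK$ and every nonzero $\Phi\in\cH$, almost every trajectory satisfies a coercivity condition and determines $(\ba,\Phi)$. The result extends to a different kernel for each pair of agents (Theorem \ref{thm:radial}).
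\item For $d=1$, almost every trajectory determines a strongly connected network and its kernel in $\cT$, provided that the top harmonic of the kernel is not a pure cosine (Theorem \ref{thm:phase}).
\item Under the coercivity condition, $N(N-1)+p$ scalar velocity observations along one trajectory suffice. This is the parameter count to leading order (Proposition \ref{prop:samples}).
\item For kernels bounded in a complex strip, with $M$, $T$ and the row sums of $\ba$ bounded, the coercivity constant is exponentially small in $N$. For unweighted Kuramoto networks, one trajectory typically gives a constant of at least $\exp(-CN^2\log N)$ (Propositions \ref{prop:upper} and \ref{prop:lower}).
\end{enumerate}

\subsection{Related work}

\paragraph{Joint inference of networks and kernels.} The closest work is \cite{LWLM}, which derives identifiability from a rank-2 joint coercivity condition. Liu, Gao and Duan \cite{LGD} extend this implication to systems with local drifts, and \cite{LWLM2} treats several types of interaction by matrix sensing. Both use many trajectories. Amini, Sun and Motee \cite{ASM} learn the kernel from one stochastic trajectory on a known network.

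\paragraph{Identifiability from one trajectory.} For models that are linear in their parameters, identifiability from one trajectory amounts to linear independence of the regressors along it; see Stanhope, Rubin and Swigon \cite{SRS}. Least squares reconstruction of networks \cite{ST} relies on this independence. Angulo et al.\ \cite{AML} show that it is generically necessary, under the name of persistent excitation. For a given rational model, the number of experiments needed can be studied by differential algebra \cite{OPPS}. We prove that the independence holds, and we know of no earlier result that does so for all networks and a general class of nonlinear kernels. Identifiability results for nonlinear networks in control theory, such as \cite{VH}, use external inputs, which we do not have.

\paragraph{Sources of the techniques.} Null coordinates and sequences of configurations that degenerate in them were used by Albouy and Kaloshin \cite{AK} for central configurations. Separating dilates of a non-polynomial function by their Taylor coefficients is familiar from neural network approximation \cite{Pinkus}. Complex singularities were used by Yoshida \cite{Yoshida} to obstruct first integrals and by Fefferman \cite{Fefferman} to identify neural networks. Our count of observations follows the dimension argument of Sontag \cite{Sontag}.

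\section{Theoretical guarantees}

We first define a coercivity condition that involves no expectation. We then establish it and describe its consequences. Proofs are collected in Appendix \ref{app}.

\subsection{Coercivity along one trajectory}

\begin{definition}[Trajectory coercivity condition]
Fix a solution on $[0,T]$. A \emph{relation} for agent $i$ is a family of kernels $(f_j)_{j\ne i}$ with $\sum_{j\ne i}f_j(r_{ij}(t))=0$ on $[0,T]$. The solution satisfies the \emph{trajectory coercivity condition} on a finite-dimensional normed space $\cH$ if there is $c_{\cH}>0$ such that
\begin{equation}\label{eq:coer}
\frac1T\int_0^T\Big|\sum_{j\ne i}f_j(r_{ij}(t))\Big|^2dt\ \ge\ c_{\cH}\sum_{j\ne i}\|f_j\|^2
\qquad\text{for all } i\in[N] \text{ and } f_j\in\cH .
\end{equation}
\end{definition}

By compactness, \eqref{eq:coer} says that no agent has a nonzero relation in $\cH$. For analytic kernels, this does not depend on $T$. Taking $f_j=\ba^{(1)}_{ij}\Phi_1+\ba^{(2)}_{ij}\Phi_2$ gives the joint coercivity conditions of \cite[Definition 3.2]{LWLM} in continuous time, with a point mass as the initial distribution.

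The condition implies identifiability. Suppose that $\Phi,\widetilde\Phi\in\cH$ and that $(\widetilde\ba,\widetilde\Phi)$ produces the same trajectory as $(\ba,\Phi)$. Then $f_j=\widetilde\ba_{ij}\widetilde\Phi-\ba_{ij}\Phi$ is a relation, so
\begin{equation}\label{eq:same}
\widetilde\ba_{ij}\widetilde\Phi=\ba_{ij}\Phi\qquad\text{for all } i\ne j .
\end{equation}
If $\ba,\widetilde\ba\in\cM$ and $\Phi\ne0$, this means $(\widetilde\ba,\widetilde\Phi)=(\ba,\Phi)$.

\subsection{Radial kernels in dimension two and higher}

\begin{theorem}[One trajectory suffices]\label{thm:radial}
Let $d\ge2$, and consider
\begin{equation}\label{eq:pair}
\dot X^i_t=\sum_{j\ne i}\Phi_{ij}(r_{ij}(t)),\qquad \Phi_{ij}\in\cK .
\end{equation}
Assume that for every $i$ there is a $j$ with $\Phi_{ij}\ne0$ and $\Phi_{ij}+\Phi_{ji}\ne0$. Let $\cH\subset\cK$ be finite-dimensional. Then the trajectory coercivity condition holds on $\cH$ for all initial conditions outside a closed set of Lebesgue measure zero.

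In particular, this holds for \eqref{eq:sys} with any $\ba\in\cM$ and any nonzero $\Phi\in\cH$, and almost every trajectory determines $(\ba,\Phi)$ in $\cM\times\cH$.
\end{theorem}

A countable union of null sets is null, so identifiability also holds in the span of any countable dictionary in $\cK$ that contains $\Phi$.

The idea of the proof is as follows. If we could move agent $i$ while holding the others fixed, the candidate forces would be easy to separate. In Euclidean space the dynamics need not offer such a motion. However, \eqref{eq:pair} involves the metric only through squared distances, and a relation that exists for all initial conditions survives an analytic change of signature. In the Minkowski plane, a neighbor $j$ can be at a fixed distance from $i$ while $r_{ij}$ is huge and almost null. It then pulls $i$ at a huge speed. At the same time it is far from all other agents, and they do not move on this time scale.

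\subsection{Phase oscillators}

On the line there is no signature to change, and Theorem \ref{thm:radial} fails (Section \ref{sec:sharp}). A different argument covers periodic couplings.

\begin{theorem}[Kuramoto-type networks]\label{thm:phase}
Let $d=1$, let $\ba\ge0$ be strongly connected, and let
\[
\Phi(x)=\sum_{m=1}^K(\alpha_m\cos mx+\beta_m\sin mx),\qquad \beta_K\ne0 .
\]
For almost every initial condition, the following statements hold.
\begin{enumerate}
\item[(i)] If a real matrix $\widetilde\ba$ and a kernel $\widetilde\Phi\in\cT$ of any degree produce the same trajectory on some interval $[0,T]$, then \eqref{eq:same} holds.
\item[(ii)] The trajectory coercivity condition holds on $\spn\{\Phi\}$. If $\ba$ is symmetric, it holds on every finite-dimensional subspace of $\cT$.
\end{enumerate}
\end{theorem}

\subsection{Critical sample sizes}

A \emph{scalar observation} of agent $i$ at $(t,e)\in[0,T]\times S^{d-1}$ consists of the number $e\cdot\dot X^i_t$, together with the positions at time $t$.

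\begin{proposition}[Finitely many observations]\label{prop:samples}
Let $\ba\in\cM$ and $0\ne\Phi\in\cH$, where $\cH$ is a $p$-dimensional subspace of $\cK$ with $d\ge2$, or of $\cT$. Assume that \eqref{eq:coer} holds for almost every initial condition. Then, for almost every initial condition:
\begin{enumerate}
\item[(i)] Let $L=(N-1)p$. For all but finitely many $\Delta t\in(0,T/L]$, the maps
\[
\cH^{N-1}\ni(f_j)\longmapsto\Big(\sum_{j\ne i}f_j(r_{ij}(l\Delta t))\Big)_{0\le l<L},\qquad i\in[N],
\]
are injective. The same holds along the Euler scheme for all sufficiently small $\Delta t$.
\item[(ii)] Almost every choice of $N+p-1$ scalar observations of agent $1$, and of $N-1$ scalar observations of each other agent, determines $(\ba,\Phi)$ in $\cM\times\cH$. In particular, positions and velocities at almost any $N+p-1$ times suffice.
\end{enumerate}
\end{proposition}

Part (i) says that the operator regression stage of the ORALS algorithm of \cite{LWLM} has a unique solution when $M=1$. Part (ii) says that the loss minimized by their ALS algorithm, formed with exact velocities at those times, has a unique zero. The critical sizes observed in \cite{LWLM} are $ML\approx Np/d$ and $ML\approx(N+p/N)/d$, respectively. Thus, for fixed $d$ and $p=O(N)$, both orders suffice for uniqueness on one deterministic trajectory.

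\subsection{The size of the coercivity constant}

Although time supplies rank, it supplies little conditioning.

\begin{proposition}[Upper bound]\label{prop:upper}
Suppose that $\Phi$ is holomorphic and bounded by $B$ on $\{z\in\C^d:|\operatorname{Im}z|<\delta\}$, and that all row sums of $\ba$ are at most $A$. Put $q=1+\delta/(ABT)$. For any $M$ trajectories and any $i$, there is a unit vector $v\in\R^{N-1}$ such that, on each of these trajectories,
\[
\sup_{0\le t\le T}\Big|\sum_{j\ne i}v_j\Phi(r_{ij}(t))\Big|\le\frac{2B\sqrt N}{q-1}\;q^{\,1-\lfloor (N-2)/(Md)\rfloor}.
\]
\end{proposition}

Fix $A,B,\delta,T$ and $d$. For the normalized regression matrix of a row of $\ba$ to have smallest singular value at least $N^{-O(1)}$, one then needs $M\gtrsim N/\log N$, whatever $L$ is. In the opposite direction, the loss of precision on one Kuramoto trajectory is at most polynomially many digits.

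\begin{proposition}[Lower bound]\label{prop:lower}
Let $\Phi=\sin$, let $\ba$ be the $0$--$1$ adjacency matrix of a strongly connected graph, and let the initial phases be independent and uniform on $[0,2\pi)$. There is an absolute constant $C$ such that, for each $i$ and each $\eps\in(0,1)$, with probability at least $1-\eps$,
\[
\int_0^1\Big|\sum_{j\ne i}v_j\sin r_{ij}(t)\Big|^2dt\ge\exp\big(-C\eps^{-1}N^2\log N\big)\,|v|^2\qquad\text{for all } v\in\R^{N-1}.
\]
\end{proposition}

\section{Applications and examples}

\subsection{Attraction--repulsion models}

The class $\cK$ contains every radial kernel that is analytic away from the origin and bounded at infinity. Examples are Lennard-Jones kernels without cut-off, Morse and Gaussian kernels, and $x(1+|x|^2)^{-\gamma}$ with $\gamma>0$. Theorem \ref{thm:radial} applies to any finite dictionary mixing these. The network may be complete with equal weights, a directed cycle, or disconnected.

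\subsection{Several types of agents}

In the multi-type model of \cite[Section 5.3]{LWLM}, one has $\Phi_{ij}=\ba_{ij}\Phi^{(i)}$, where $\Phi^{(i)}$ depends only on the unknown type of agent $i$. Let $d\ge2$ and $\ba\in\cM$. Suppose that the kernels are nonzero elements of $\cH\subset\cK$ and that none is a negative multiple of another. By Theorem \ref{thm:radial}, almost every trajectory determines all the $\Phi_{ij}$. Row normalization then gives $\ba$ and each $\Phi^{(i)}$, and hence the types and their number.

\subsection{The role of the assumptions}\label{sec:sharp}

The linear example in the introduction shows that $o(|x|)$ cannot be replaced by $O(|x|)$ in Theorem \ref{thm:radial}. The restriction $d\ge2$ is also needed. The kernel $x/|x|$ belongs to $\cK$, but on the line every $\Phi(r_{ij}(t))$ is constant until the first collision, so relations exist when $N\ge3$.

If $d+2$ agents listen to nobody, they are at rest. Each of them then has a relation among $d+1$ constant vectors. Finally, the condition $\beta_K\ne0$ in Theorem \ref{thm:phase} cannot be dropped. Two oscillators coupled symmetrically by $\Phi=\cos$ keep a constant phase difference, so the kernel is seen at only two points.

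\section{Conclusion}

For analytic radial interactions of sublinear growth in dimension at least two, and for Kuramoto-type networks, randomness is not needed to identify the network and the kernel. Independent trajectories remain important for stability.

These results concern exact data and analytic dictionaries. They do not cover spline bases, arbitrary analytic competitors, or general kernels on the line, and they make no claim about the convergence of ALS. We also leave open the true order of the coercivity constant for one trajectory.

\appendix
\section{Theoretical analysis}\label{app}

\subsection{Relations along analytic flows}

Let $b$ be an analytic vector field on a connected open subset $U$ of $\R^n$ or $\C^n$, and let $\cL=b\cdot\nabla$. Let $f\mapsto F_f$ be a linear map from a finite-dimensional space $E$ to analytic vector-valued functions on $U$. Write $R(x)$ for the space of those $f$ such that $F_f$ vanishes along the local trajectory through $x$. Call $x$ \emph{regular} if $\dim R(x)$ is minimal.

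\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(i)] The non-regular points form a closed subset of the zero set of a nonzero analytic function. In particular, if $R(x)=0$ at one point, then $R(x)=0$ on an open set of full measure.
\item[(ii)] If a linear functional annihilates $R(x)$ for all $x$ in a nonempty open set, it does so at every regular point.
\item[(iii)] In the complex case, $R$ is constant along any curve with $x'(s)=h(s)\,b(x(s))$, where $h$ is continuous and complex-valued.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $R(x)$ is the kernel of $f\mapsto(\cL^kF_f(x))_{k\ge0}$. This is a matrix with finitely many columns and analytic entries. Let $\varrho$ be its maximal rank. The non-regular points are the common zeros of its minors of size $\varrho$, which gives (i).

For (ii), append the functional as a row. The minors of size $\varrho+1$ vanish on an open set, hence everywhere. At a regular point the new row is therefore a combination of the old ones.

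For (iii), let $\varphi$ be the local holomorphic flow. Near $s_0$ we have $x(s)=\varphi_{\theta(s)}(x(s_0))$, where $\theta'=h$ and $\theta(s_0)=0$. The function $\theta\mapsto F_f(\varphi_\theta(x(s_0)))$ is holomorphic on a disc, so it vanishes near one point of the disc only if it vanishes on all of it. Thus $R(x(s))$ is locally constant.
\end{proof}

\subsection{Radial kernels}

\begin{proof}[Proof of Theorem \ref{thm:radial}]
Fix $i$, choose $j$ as in the hypothesis, and let $J=[N]\setminus\{i,j\}$. Let $g_{kl}$ be the profile of $\Phi_{kl}$, and let $\mathcal G$ be the space of profiles of elements of $\cH$. Since they tend to $0$ at infinity, $\mathcal G$ contains no nonzero polynomial.

The set of configurations of distinct points in $\R^d$ is connected, and planar configurations stay planar under the flow. By Lemma \ref{lem:generic}(i), it suffices to find one configuration in $\R^2$ at which agent $i$ has no nonzero relation.

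\smallskip
\noindent\emph{Step 1: changing the signature.} Write $x_k=(\xi_k,\eta_k)$, add a coordinate $\kappa\in\R$, and put
\[
S_{kl}=(\xi_k-\xi_l)^2+\kappa(\eta_k-\eta_l)^2,\qquad U=\{(x,\kappa):S_{kl}>0\text{ for all }k\ne l\}.
\]
From any point of $U$ we can move $\kappa$ monotonically to $1$ without leaving $U$. The slice $\kappa=1$ is connected, so $U$ is connected. On $U$ consider the analytic system
\begin{equation}\label{eq:kappa}
\dot x_k=\sum_{l\ne k}g_{kl}(S_{kl})(x_l-x_k),\qquad \dot\kappa=0 .
\end{equation}
For $\kappa>0$, the substitution $\eta\mapsto\sqrt\kappa\,\eta$ turns it into \eqref{eq:pair} in the plane.

A relation with profiles $h_l\in\mathcal G$ reads $\sum_{l\ne i}h_l(S_{il})\,r_{il}=0$. Taking the determinant with $r_{ij}$ removes the term $l=j$:
\begin{equation}\label{eq:wedge}
\sum_{l\in J}h_l(S_{il})\det(r_{il},r_{ij})=0 .
\end{equation}
In Steps 2 and 3 we find a point of $U$ along whose trajectory \eqref{eq:wedge} forces $h_l=0$ for all $l\in J$. If $J$ is empty, there is nothing to show.

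\smallskip
\noindent\emph{Step 2: dragging agent $i$ along a null line.} Take $\kappa=-1$ and use the coordinates $u=\xi+\eta$, $v=\xi-\eta$. Then $S_{kl}=(u_k-u_l)(v_k-v_l)$, and $u$ and $v$ each satisfy the first equation in \eqref{eq:kappa}. Choose $s_*>0$ with $g_{ij}(s_*)\ne0$, and choose $(\lambda_l,\mu_l)_{l\in J}$ by Lemma \ref{lem:affine} below. For small $\eps>0$, start from
\[
(u_i,v_i)=(0,0),\qquad (u_j,v_j)=(\eps s_*,1/\eps),\qquad (u_l,v_l)=(-\lambda_l,-\mu_l)\quad(l\in J).
\]
Replace $(u_j,v_j)$ by $w=(u_j-u_i)/\eps$ and $z=\eps(v_j-v_i)$. In the new variables the starting point does not depend on $\eps$, and it has $(w,z)=(s_*,1)$.

Fix a small closed ball $Q$ around this point. At its center,
\[
S_{ij}=wz=s_*,\qquad S_{il}=\lambda_l\mu_l,\qquad S_{lm}=(\lambda_l-\lambda_m)(\mu_l-\mu_m)\qquad(l\ne m\text{ in }J).
\]
These numbers are positive. We may thus assume that on $Q$ these squared distances stay in a compact subset of $(0,\infty)$, and that $z\,g_{ij}(wz)$ is bounded away from $0$. The remaining squared distances are
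\[
S_{jl}=(u_i-u_l+\eps w)(z/\eps+v_i-v_l),\qquad l\in J,
\]
and they tend to $+\infty$ uniformly on $Q$ as $\eps\to0$. Hence $Q$ corresponds to a subset of $U$ for small $\eps$. On $Q$ all the coefficients $g_{kl}(S_{kl})$ are bounded uniformly in $\eps$, and $g_{lj}(S_{lj})=o(1)$ for $l\in J$.

It follows that $\dot u_k=O(1)$ and $\dot v_k=O(1/\eps)$ for every $k$. Let a prime denote the derivative in the fast time $\tau=t/\eps$. Uniformly on $Q$,
\begin{gather*}
u_k'=O(\eps)\quad(k\ne j),\qquad w'=O(1),\qquad z'=O(\eps),\\
v_l'=z\,g_{lj}(S_{lj})+O(\eps)=o(1)\quad(l\in J),\qquad v_i'=z\,g_{ij}(wz)+O(\eps).
\end{gather*}
The solution therefore stays in $Q$ for $0\le\tau\le\tau_0$, with $\tau_0>0$ independent of $\eps$. During this time $v_i$ sweeps a nondegenerate interval $I$ that has endpoint $0$ and does not depend on $\eps$. All variables other than $v_i$ and $w$ move by $o(1)$.

\smallskip
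\noindent\emph{Step 3: passing to the limit.} Suppose that, along a sequence $\eps\to0$, equation \eqref{eq:wedge} has nonzero solutions $(h_l^\eps)\in\mathcal G^J$ near $t=0$. By analyticity it then holds for $0\le\tau\le\tau_0$. Normalize the solutions and pass to a subsequence converging to some $(h_l)\ne0$. Up to a constant factor, \eqref{eq:wedge} is
\[
\sum_{l\in J}h^\eps_l\big((u_i-u_l)(v_i-v_l)\big)\big[(u_i-u_l)z-\eps^2(v_i-v_l)w\big]=0 .
\]
Given $v\in I$, evaluate this at a time when $v_i=v$ and let $\eps\to0$. We obtain
\[
\sum_{l\in J}\lambda_l\,h_l\big(\lambda_l(v+\mu_l)\big)=0\qquad(v\in I),
\]
which contradicts Lemma \ref{lem:affine}. So \eqref{eq:wedge} has only the zero solution at some point of $U$. By Lemma \ref{lem:generic}(i), this holds at some point with $\kappa>0$. After rescaling $\eta$ and applying the lemma once more, it holds at almost every Euclidean planar configuration.

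\smallskip
\noindent\emph{Step 4: the remaining term.} At such a configuration, every relation reduces to $h_j(S_{ij}(t))=0$. This forces $h_j=0$ unless $S_{ij}$ is constant in time. It remains to show that the analytic function $\dot S_{ij}$ of the Euclidean configuration is not identically zero.

Choose $r_{ij}$ so that $s=|r_{ij}|^2$ satisfies $g_{ij}(s)+g_{ji}(s)\ne0$. Place the agents of $J$ at distinct points of the line through $x_i$ perpendicular to $r_{ij}$. Then
\[
\dot S_{ij}=-2s\Big[g_{ij}(s)+g_{ji}(s)+\sum_{l\in J}g_{jl}(S_{jl})\Big],
\]
which is nonzero when those agents are far enough away. So $\dot S_{ij}\ne0$ almost everywhere, and the required configuration exists.

Finally, for \eqref{eq:sys} with $\ba\in\cM$, every $i$ has a $j$ with $\ba_{ij}>0$. For this $j$ we have $\Phi_{ij}+\Phi_{ji}=(\ba_{ij}+\ba_{ji})\Phi\ne0$.
\end{proof}

\begin{lemma}\label{lem:affine}
Let $\mathcal G$ be a $p$-dimensional space of analytic functions on $(0,\infty)$ that contains no nonzero polynomial. For every $n$ there are $0<\lambda_1<\dots<\lambda_n$ and $0<\mu_1<\dots<\mu_n$ with the following property. If $h_l\in\mathcal G$ and $\sum_{l}h_l(\lambda_l(v+\mu_l))$ vanishes to infinite order at $v=0$, then all $h_l=0$.
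\end{lemma}

\begin{proof}
For every $k_0$, the functionals $h\mapsto h^{(k)}(1)$ with $k>k_0$ span the dual of $\mathcal G$, because their common kernel consists of polynomials. We can therefore choose sets $I_1,\dots,I_n$ of $p$ integers each, with $\max I_l<\min I_{l+1}$, such that each $I_l$ indexes a basis of the dual. Let $\Delta(\lambda,\mu)$ be the determinant of the map
\[
\mathcal G^n\ni(h_l)\longmapsto\Big(\sum_{l}\lambda_l^k\,h_l^{(k)}(\lambda_l\mu_l)\Big)_{k\in I_1\cup\dots\cup I_n}.
\]
It is analytic on $(0,\infty)^{2n}$, and for $\mu_l=1/\lambda_l$ it is a polynomial in $\lambda$.

In the Laplace expansion of this polynomial, each term assigns $p$ rows to each $h_l$, and the exponent of $\lambda_l$ is the sum of the assigned indices. The monomial $\prod_l\lambda_l^{\sum_{k\in I_l}k}$ arises only from assigning $I_l$ to $h_l$. Indeed, $I_1$ is the unique set of $p$ rows with the smallest sum, $I_2$ is the unique such set among the remaining rows, and so on. The coefficient of this monomial is, up to sign, a product of nonzero determinants. Thus $\Delta\not\equiv0$, and $\Delta$ is nonzero somewhere in the open set where both sequences increase.
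\end{proof}

\subsection{Phase oscillators}

A link $jk$ is \emph{two-way} if $\ba_{jk}\ba_{kj}>0$. The zero element of $\cT$ is given degree $0$.

\begin{lemma}\label{lem:degrees}
In the setting of Theorem \ref{thm:phase}, the following holds for almost every initial condition. If $(f_j)_{j\ne i}$ is a relation in $\cT$ for agent $i$, then its degrees $D_j$ satisfy:
\begin{enumerate}
\item[(a)] $D_j=0$ if $j$ listens to an agent who does not listen to $j$;
\item[(b)] $\ba_{jk}D_j=\ba_{kj}D_k$ for every two-way link $jk$ with $j,k\ne i$;
\item[(c)] $(\ba_{ij}+\ba_{ji})D_j\le\ba_{ij}\max_lD_l$ for every two-way link $ij$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
We begin with (ii). A relation in $\spn\{\Phi\}$ has all $D_j\in\{0,K\}$. Given $j\ne i$, take a simple path from $j$ to $i$ in which each agent listens to the next. Consider its first link that is not two-way or that ends at $i$. The agent at the start of this link has degree $0$, by (a) or (c). The earlier links are two-way, so (b) gives $D_j=0$.

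Now let $\ba$ be symmetric and take any relation in $\cT$. By (b), the degree is constant on each component of the graph with $i$ removed. So the maximal degree $D$ is attained at a neighbor of $i$, and (c) gives $2D\le D$. This proves (ii).

For (i), put $f_{ij}=\widetilde\ba_{ij}\widetilde\Phi-\ba_{ij}\Phi$. For each $i$ this is a relation. If $\widetilde\Phi$ is a multiple of $\Phi$, we conclude by (ii). Suppose that it is not. Then $f_{ij}\ne0$ whenever $\ba_{ij}>0$. Every agent is listened to by someone, so (a) shows that all links are two-way. By (b) and connectivity, $f_{ij}\ne0$ for all $i\ne j$.

The nonzero elements of $\spn\{\Phi,\widetilde\Phi\}$ have at most two different degrees. By (c), the maximal degree in the relation for $i$ is not attained at a neighbor of $i$. Hence there are two degrees $0<K_0<K_1$, and for every $i$ the neighbors have degree $K_0$ while some non-neighbor has degree $K_1$. For non-neighbors, $f_{ij}$ is a nonzero multiple of $\widetilde\Phi$, so all of them have degree $K_1$.

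Take $j$ at distance two from $i$, and let $k$ be a common neighbor. Property (b) for agent $i$ gives $\ba_{jk}K_1=\ba_{kj}K_0$. Property (c) for agent $j$ gives $(\ba_{jk}+\ba_{kj})K_0\le\ba_{jk}K_1$. Together they yield $\ba_{jk}K_0\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:degrees}]
In the variables $y_l=\sqrt{-1}\,x_l$, the system extends to $\C^N$ as
\[
\dot y_l=b_l(y)=\sum_{k\ne l}\ba_{lk}\sum_{0<|m|\le K}\gamma_me^{m(y_k-y_l)},
\]
where $\gamma_K=\gamma:=(\beta_K+\sqrt{-1}\,\alpha_K)/2$ and $\gamma_{-K}=-\bar\gamma$. Reversing time does not change the relations, so we assume $\re\gamma>0$.

Fix $i$ and a vector $(D_l)$ that violates (a), (b) or (c). There are countably many such choices. Let $R(y)$ be the space of complex linear relations, along the local trajectory through $y$, among the functions
\begin{equation}\label{eq:exps}
e^{m(y_l-y_i)},\qquad l\ne i,\quad 0<|m|\le D_l .
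\end{equation}
We will find an index $j$ with $D_j>0$ and a nonempty open set of starting points with the following property. From each of them issues a curve as in Lemma \ref{lem:generic}(iii), along which every other function in \eqref{eq:exps} is $o(|e^{D_j(y_j-y_i)}|)$.

This suffices. The coefficient of $e^{D_j(y_j-y_i)}$ then vanishes on $R(y)$ for all these starting points. By Lemma \ref{lem:generic}(ii) it vanishes at every regular point. Almost every real initial condition is regular, since a nonzero entire function is nonzero almost everywhere on $\R^N$. At such a point, no real relation has exactly the degrees $(D_l)$.

\smallskip
\noindent\emph{Two-way links.} Let $jk$ be two-way. Define $\zeta\in\C^N$ by $\zeta_j=\ba_{jk}\bar\gamma$, $\zeta_k=-\ba_{kj}\gamma$, and $\zeta_l=0$ otherwise. Then $\re\zeta_j>0>\re\zeta_k$. For $|y-s\zeta|\le2$ and $s\to+\infty$, the exponential $e^{K(y_j-y_k)}$ dominates all others that occur in $b$. Hence, for some $c>0$,
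\[
-e^{-K(y_j-y_k)}\,b(y)=\zeta+O(e^{-cs}).
\]
Take $s_0$ large. Every solution of $y'=-e^{-K(y_j-y_k)}b(y)$ with $|y(s_0)-s_0\zeta|<1$ then satisfies $|y(s)-s\zeta|<2$ for all $s\ge s_0$.

We compare exponential growth rates along this curve, in units of $\re\gamma$. If (b) fails, label the link so that $\ba_{jk}D_j>\ba_{kj}D_k$. The top function for $j$ in \eqref{eq:exps} has rate $\ba_{jk}D_j$. Those for $k$ have rate at most $\ba_{kj}D_k$, and those for the other agents are bounded. If (c) fails, take $k=i$. The top function for $j$ has rate $(\ba_{ij}+\ba_{ji})D_j$, and those for $l\ne j$ have rate at most $\ba_{ij}\max_lD_l$. In both cases the top function for $j$ dominates.

\smallskip
\noindent\emph{One-way links.} Suppose that (a) fails at $j$. Let $P$ be the set of agents who listen to $j$, and let $G=[N]\setminus(P\cup\{j\})$. By assumption $\bar a:=\sum_{l\in G}\ba_{jl}>0$. Put
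\[
w_l=e^{Ky_l},\qquad \theta=-\gamma/\bar\gamma,\qquad \Sigma=\sum_{l\ne j}\ba_{jl}/w_l .
\]
For $s\ge s_0$, with $s_0$ large, consider the region
\begin{equation}\label{eq:region}
|e^{-s}w_j-1|\le\tfrac12,\qquad |w_l-\bar\theta|\le\tfrac1{10}\quad(l\in G),\qquad \re w_l\ge\tfrac{s_0}2,\ \ |w_l|\le s^2\quad(l\in P).
\end{equation}
In it, $|\Sigma-\bar a\theta|\le\bar a/9+O(1/s_0)\le\bar a/2$. So $\re(\theta/\Sigma)\ge2/(3\bar a)$ and $|\theta/\Sigma|\le2/\bar a$. With $\omega(s)=s^Ce^{-s/K}$ for a suitable $C$, we also have in this region
\[
b_j=-w_j\big(\bar\gamma\Sigma+O(\omega)\big),\qquad w_lb_l=w_j\big(\ba_{lj}\gamma+O(\omega)\big)\quad(l\ne j).
\]
The equation $y'=b/(Kb_j)$ therefore has a bounded right-hand side there, and it gives
\[
w_j'=w_j,\qquad w_l'=\ba_{lj}\,\theta/\Sigma+O(\omega(s))\quad(l\ne j).
\]
Start at $s=s_0$ in the open set where $|e^{-s_0}w_j-1|<\frac14$, $|w_l-\bar\theta|<\frac1{20}$ for $l\in G$, and $|w_l-s_0|<1$ for $l\in P$. As long as \eqref{eq:region} holds, $e^{-s}w_j$ is constant. For $l\in G$, the variable $w_l$ moves by $O(\int_{s_0}^\infty\omega)<\frac1{20}$. For $l\in P$, the real part of $w_l$ increases and $|w_l|=O(s)$. So the solution never leaves \eqref{eq:region}. Along it, $\re y_j=s/K+O(1)$, while $\re y_l=O(\log s)$ for $l\ne j$. Again the top function for $j$ dominates.
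\end{proof}

\subsection{Sample sizes}

\begin{proof}[Proof of Proposition \ref{prop:samples}]
(i) Fix $i$ and put $F_f(x)=\sum_jf_j(x_j-x_i)$ for $f\in\cH^{N-1}$. Along a trajectory that satisfies \eqref{eq:coer}, let
\[
E_k(t)=\{f:\cL^mF_f(X_t)=0\text{ for }0\le m<k\},\qquad 0\le k\le L .
\]
Choose an interval on which these spaces have constant dimensions. Suppose that $E_k=E_{k+1}$ there, and let $f(t)$ be a smooth section of this family. Differentiating the equations with $m<k$ shows that $f'(t)\in E_k(t)$. So $E_{k+1}(t)$ does not depend on $t$. Its elements are then relations, and it is zero. The dimensions thus decrease strictly until they reach zero. Since $\dim E_0=L$, we get $E_L=0$.

Consequently some $L\times L$ minor of $f\mapsto(\cL^mF_f(x))_{m<L}$ is nonzero at one point, and hence at almost every $x$. Fix such an $x$ as the initial condition. Invertible row operations replace the samples by their forward differences of orders $m<L$, divided by $\Delta t^m$. The corresponding minor is analytic in $\Delta t\in[0,T/L]$ and nonzero at $0$, so it has finitely many zeros.

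Along the Euler scheme, these differences are the iterates of the operator $F\mapsto(F\circ(\mathrm{id}+\Delta t\,b)-F)/\Delta t$. They also converge to $\cL^mF$ as $\Delta t\to0$.

(ii) Identify a candidate $(f_j)$ for agent $i$ with a matrix $Z\in\C^{(N-1)\times p}$, and let $Z_i$ be the true one. Each scalar observation is an affine equation satisfied by $Z_i$. By \eqref{eq:coer}, applied to real and imaginary parts, a given $Z\ne Z_i$ satisfies this equation only for a null set of $(t,e)$.

For agent $1$, start with the variety of matrices of rank at most one, which has dimension $N+p-2$. At each stage, pick a point $Z\ne Z_1$ in every irreducible component of the current solution set other than $\{Z_1\}$. Almost every new observation excludes all these finitely many points. It therefore lowers the maximal dimension of such components by at least one. After $N+p-1$ observations only $Z_1$ remains, and Fubini's theorem gives this for almost every choice of observations.

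The matrix $Z_1$ determines the first row of $\ba$ and the kernel $\Phi$. For any other agent the candidates now form a linear space of dimension $N-1$. Almost every observation lowers the dimension of the affine solution set until it is a single point.
\end{proof}

\subsection{Conditioning}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
As long as every agent stays within complex distance $\delta/2$ of a given real position, all speeds are at most $AB$. By Picard iteration around each real time, every trajectory extends holomorphically to $|\operatorname{Im}t|<h:=\delta/(2AB)$, with $|\Phi(r_{ij}(t))|\le B$ there. This strip contains the Bernstein ellipse of $[0,T]$ with parameter $q=1+2h/T$.

For a unit vector $v$, the $k$-th Chebyshev coefficient of $\sum_jv_j\Phi(r_{ij}(t))$ therefore has norm at most $2B\sqrt Nq^{-k}$ \cite[Theorem 8.1]{Trefethen}. Let $m=\lfloor(N-2)/(Md)\rfloor$. Requiring the coefficients with $k<m$ to vanish on all $M$ trajectories imposes at most $N-2$ linear conditions on $v\in\R^{N-1}$. Choose a unit solution and sum the bounds over $k\ge m$.
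\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Below, $C$ denotes absolute constants. Let $W(x)$ be the determinant of the matrix $\mathbf W=[\cL^k\sin(x_j-x_i)]_{0\le k\le N-2,\ j\ne i}$. Linearly independent analytic functions have a Wronskian that is not identically zero, so $W\not\equiv0$ by Theorem \ref{thm:phase}(ii).

The trigonometric polynomial $2^{N^2}W$ has Gaussian integer Fourier coefficients. Jensen's formula, applied in one variable at a time, shows that the mean of $\log|Q|$ over the torus is nonnegative for every nonzero polynomial $Q$ of this kind. Hence $\mathbb E\log|W|\ge-N^2\log2$.

The previous proof applies with $\delta=1$, $B=2$ and $A=N$, so that $h=1/(4N)$. Cauchy's estimates give $\|\mathbf W\|\le N^{CN}$ and $|W|\le N^{CN^2}$. Apply Markov's inequality to the nonnegative variable $CN^2\log N-\log|W|$. With probability at least $1-\eps$, the smallest singular value of $\mathbf W$ is then at least $\exp(-C\eps^{-1}N^2\log N)$.

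On this event, let $|v|=1$ and $F(t)=\sum_jv_j\sin r_{ij}(t)$. By Cauchy's estimates again, $\sup_{|t|\le h/2}|F|$ has a lower bound of the same form. Since $|F|\le2\sqrt N$ on $|t|<h$, the two-constants theorem \cite[Section 4.3]{Ransford} gives an absolute $\vartheta\in(0,1)$ with
\[
\sup_{|t|\le h/2}|F|\le(2\sqrt N)^{1-\vartheta}\Big(\sup_{0\le t\le h/2}|F|\Big)^{\vartheta}.
\]
Finally $|F|,|F'|\le N^C$ on the real line, so $\int_0^1F^2\,dt\ge N^{-C}\sup_{[0,h/2]}|F|^3$. The claim follows.
\end{proof}

\end{document}
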